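# THE WEAK SLOPE OF A SPECTRAL FUNCTION

Claude

*Autonomous unpublished manuscript*

The Clarke generalized gradient of a spectral function $f\circ\lambda$ obeys the same formula for Hermitian and for real symmetric matrices. We show that the two settings differ under a finer test for critical points, the vanishing of the weak slope. Let $f$ be symmetric and locally Lipschitz, and use the Frobenius norm. On the Hermitian matrices, $f\circ\lambda$ has the same weak slope as $f$. On the real symmetric matrices its weak slope is at least as large, with equality when no eigenvalue has multiplicity above two. For every $n\ge7$ we construct a Lipschitz semialgebraic $f$ with a critical point that disappears at a real symmetric matrix with a triple eigenvalue. A second example, for $n\ge6$, shows that subtracting a linear function can destroy even the Hermitian identity.

## 1. Introduction and notation.

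Many questions about functions of eigenvalues can be settled by looking only at diagonal matrices. The model is Theorem 1.4 of Lewis (1996). Write $\lambda(X)$ for the eigenvalues of a Hermitian matrix $X$ in nonincreasing order. If $f$ is invariant under permutations and locally Lipschitz around $\lambda(X)$, then the Clarke generalized gradients satisfy

$$\partial(f\circ\lambda)(X)=\{U^*(\operatorname{Diag}\gamma)U \mid \gamma\in\partial f(\lambda(X)),\ U\text{ unitary},\ U^*(\operatorname{Diag}\lambda(X))U=X\}.\tag{1.1}$$

For real symmetric matrices one takes $U$ orthogonal. Our aim is to find how much of this reduction survives when Clarke stationarity is replaced by a more selective notion of critical point.

Later versions of (1.1) are also indifferent to the field of scalars. They cover regular and limiting subgradients (Lewis 1999, Drusvyatskiy and Paquette 2018), Euclidean Jordan algebras (Lourenço and Takeda 2020), and more general spectral decompositions (Bùi, Bùi and Clason 2025). Nonsmooth critical point theory, however, is built on another quantity, the weak slope (Degiovanni and Marzocchi 1994, Katriel 1994). It measures the best rate of descent that can be achieved continuously in the starting point.

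Let $h$ be continuous on a subset $D$ of a Euclidean space, and let $B(x,r)$ denote an open ball. A *deformation of rate* $\sigma\ge0$ at $\bar x\in D$ is a continuous map $\eta\colon (D\cap B(\bar x,\delta))\times[0,\delta]\to D$, for some $\delta>0$, such that

$$\|\eta(y,s)-y\|\le s,\qquad h(\eta(y,s))\le h(y)-\sigma s.\tag{1.2}$$

The *weak slope* $|dh|(\bar x)$ is the supremum of these rates, and $\bar x$ is *critical* if it is zero. For locally Lipschitz $h$ on an open set (Degiovanni and Marzocchi 1994),

$$\operatorname{dist}(0,\partial h(\bar x))\ \le\ |dh|(\bar x)\ \le\ \limsup_{y\to\bar x}\frac{(h(\bar x)-h(y))^+}{\|\bar x-y\|}.\tag{1.3}$$

Let $\mathscr E_0\subset\mathscr E_1\subset\mathscr E_2$ be the real diagonal, real symmetric and Hermitian $n\times n$ matrices, with inner product $\operatorname{tr}XY$. Let $F_\beta$ be $f\circ\lambda$ regarded as a function on $\mathscr E_\beta$. We identify $\mathscr E_0$ with $\mathbb R^n$ and $F_0$ with $f$. Conjugation is an isometry, so we need only study points $\operatorname{Diag}\mu$ with $\mu$ in the cone

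$$C=\{y\in\mathbb R^n\mid y_1\ge\cdots\ge y_n\}.$$

Both outer terms of (1.3) take the same value for $F_0$, $F_1$ and $F_2$. For the first this follows from (1.1). For the last it follows because $\lambda$ is nonexpansive (Hoffman and Wielandt 1953). Our first result concerns the middle term.

**THEOREM 1.4.** *Let $f$ be a symmetric function on an open symmetric subset of $\mathbb R^n$, locally Lipschitz around $\mu\in C$. Then*
$$|dF_2|(\operatorname{Diag}\mu)=|df|(\mu)\le|dF_1|(\operatorname{Diag}\mu).$$
*Equality holds throughout if no three components of $\mu$ coincide.*

Neither half of the Hermitian identity is formal. A deformation for $f$ need not respect permutations, and a deformation for $F_2$ need not keep diagonal matrices diagonal. In fact the corresponding real identity is false, and the bound on multiplicities is best possible.

**THEOREM 1.5.** *Suppose that $n\ge7$ and $\mu_1=\mu_2=\mu_3>\mu_4>\cdots>\mu_n$. There is a symmetric, Lipschitz, semialgebraic function $f\colon\mathbb R^n\to\mathbb R$ with*
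$$|df|(\mu)=|dF_2|(\operatorname{Diag}\mu)=0<|dF_1|(\operatorname{Diag}\mu).$$

Thus there is no continuous way to descend at a positive rate among vectors, or among Hermitian matrices, but there is one among real symmetric matrices.

One might hope to strengthen the Hermitian identity to a formula like (1.1). The relevant set is
$$\partial_{\rm w}h(x)=\{\gamma\mid x\text{ is critical for }h-\langle\gamma,\cdot\rangle\},$$
which lies in $\partial h(x)$ by (1.3). Following Lewis (1996), we say that $\mu$ *block-refines* $\gamma$ if $\mu_i=\mu_j$ implies $\gamma_i=\gamma_j$.

**THEOREM 1.6.** (a) *Under the hypotheses of Theorem 1.4, if $\mu$ block-refines $\gamma$ then*
$$|d(F_2-\langle\operatorname{Diag}\gamma,\cdot\rangle)|(\operatorname{Diag}\mu)=|d(f-\langle\gamma,\cdot\rangle)|(\mu).$$
(b) *Suppose that $n\ge6$, $\mu_1=\mu_2>\mu_3>\cdots>\mu_n$ and $\gamma=(\frac12,-\frac12,0,\dots,0)$. There is a symmetric, Lipschitz, semialgebraic $f$ for which the right-hand side is zero and the left-hand side is positive.*

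So (1.1), with $\partial_{\rm w}$ in place of $\partial$, fails over both fields. We do not know whether the dimensions 7 and 6 are the least possible.

The closest earlier work we know is that of Berkolaiko and Zelenko (2024), who compute the local homology of one ordered eigenvalue in a generic matrix family. Their nondegenerate critical points are critical over either field, but for the middle of three coalescing real eigenvalues the local homology is pure 2-torsion. Theorem 1.5 cancels that torsion against 3-torsion. Three classical ideas also enter the proof of Theorem 1.4: the eventual Hurewicz argument of Ferry (1979), gradient flows on flag manifolds (Duistermaat, Kolk and Varadarajan 1983), and the homology splitting of Davis (1987) for reflection groups. We prove the versions we need.

Homology has integer coefficients. Standard facts from topology may be found in Hatcher (2002).

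## 2. A contractibility test.

In this section $h$ is Lipschitz with constant $L$ on an $m$-dimensional Euclidean space $E$. Fix $\bar x\in E$ and $\sigma>0$. For $x\in E$ and $t,R>0$, define the open set

$$S(x,t,R)=\{y\mid \|y-x\|<Rt,\ \ h(y)+\sigma\|y-x\|<h(x)-t\}.\tag{2.1}$$

We let $x$ range over a fixed dense set of *centres*, and abbreviate (2.1) to $S(R)$.

We say that enlarging $R$ *eventually* has some effect if, for each $R$, there is $R'>R$ such that the inclusion $S(R)\to S(R')$ has that effect for all centres $x$ near $\bar x$ and all small $t>0$. Here $R'$ must not depend on $(x,t)$. We use the same language for other families of sets or groups. Finitely many such enlargements can always be composed.

An inclusion *kills loops* if every loop in the source is null-homotopic in the target. It *kills homology* if it is zero on reduced homology. We include degree $-1$, so the target must then be nonempty.

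**LEMMA 2.2.** *Let $D\subset E$ be convex, with $\bar x\in D$ and $|d(h|_D)|(\bar x)>\sigma$. For each $R>0$ there exist $R'>R$ and $\epsilon>0$ with the following properties. For $0<t<\epsilon$, $p\in E$ and $c\in\mathbb R$, put*
$$A(R)=\{y\in D\mid\|y-p\|<Rt,\ h(y)+\sigma\|y-p\|<c\}.$$
*If $A(R)$ meets $B(\bar x,\epsilon)$, then $A(R)\to A(R')$ is homotopic to a constant. If $p\in D\cap B(\bar x,\epsilon)$ and $c=h(p)-t$, then $A(R')$ is nonempty.*

PROOF. Take a deformation $\eta$ of rate $\sigma+\kappa$, with $\kappa>0$. The function $\psi=h+\sigma\|\cdot-p\|$ satisfies $\psi(\eta(y,s))\le\psi(y)-\kappa s$. Set
$$a=(2(L+\sigma)R+2)/\kappa,\qquad R'=R+a,$$
and choose $\epsilon$ with $(1+2R+a)\epsilon<\delta$.

Suppose $A(R)$ meets $B(\bar x,\epsilon)$. On the convex set $V=D\cap B(p,Rt)$ we have $\psi<c+2(L+\sigma)Rt$, so $\eta(\cdot,at)$ maps $V$ into $A(R')$. The homotopy $\eta(\cdot,s)$, $0\le s\le at$, keeps $A(R)$ inside $A(R')$. Hence the inclusion is homotopic to a map that factors through $V$. For the last claim, $\eta(p,at)\in A(R')$. □

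In particular, if $|dh|(\bar x)>\sigma$ then loops and homology in $S(R)$ are eventually killed. We now prove a converse.

**LEMMA 2.3.** *If loops and homology in $S(R)$ are eventually killed, then for each $k\ge1$ the inclusion eventually factors through a $k$-connected space.*

PROOF. After one enlargement, $S(R)$ lies in a single component of a nonempty set $S(R_1)$. Attach discs to that component to make it simply connected. The inclusion into a set $S(R_2)$ that kills its loops extends over the discs. This proves the case $k=1$.

Given the result for $k$, form a composite
$$S(R)\to P\to S(R_1)\to S(R_2)\to P'\to S(R_3),$$
where $P$ and $P'$ are $k$-connected and the middle inclusion kills homology. By the Hurewicz theorem, $P\to P'$ is zero on $\pi_{k+1}$. It therefore extends to the $(k+1)$-connected space obtained by attaching $(k+2)$-cells to $P$ along generators of $\pi_{k+1}(P)$. □

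**THEOREM 2.4.** *If loops and homology in $S(R)$ are eventually killed, then $|dh|(\bar x)\ge\sigma$.*

PROOF. We first construct short descent steps, and then join them into a deformation.

Put $R_{-1}=0$. By Lemma 2.3, choose $R_0<\cdots<R_m$ so that each inclusion $S(2R_{k-1}+1)\to S(R_k)$ factors through an $m$-connected space, for all small $t$ and all centres in a neighbourhood of a closed cube $V$ centred at $\bar x$.

Fix a small $t$ and put $t_k=(m+2-k)t$. Choose $\alpha>0$ with $2\alpha\max\{1,L+\sigma\}\le t$. Triangulate $V$ finely, and give each simplex $\tau$ a centre $x_\tau$ within $\alpha$ of all its points. If $\tau'$ is a facet of a $k$-simplex $\tau$, then $\|x_\tau-x_{\tau'}\|\le2\alpha$ and $t_{k-1}=t_k+t\le2t_k$. Hence
$$S(x_{\tau'},t_{k-1},R_{k-1})\subset S(x_\tau,t_k,2R_{k-1}+1).$$
Induction over the skeleta now gives a continuous $\phi\colon V\to E$ that maps each $k$-simplex $\tau$ into $S(x_\tau,t_k,R_k)$. With $K=(m+2)R_m+1$, which does not depend on $t$, we obtain for all $x\in V$

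$$\|\phi(x)-x\|\le Kt,\qquad h(\phi(x))+\sigma\|\phi(x)-x\|\le h(x)-t.\tag{2.5}$$

Choose $\delta$ with $B(\bar x,3\delta)\subset V$. For $x\in B(\bar x,2\delta)$, set $x_0=x$, $x_{i+1}=\phi(x_i)$ and $s_i=(h(x)-h(x_i))/\sigma$. By (2.5),
$$s_{i+1}-s_i\ge\|x_{i+1}-x_i\|+t/\sigma.$$
So the iteration stays in $V$ while $s_i\le\delta$, and $s_i$ exceeds $\delta$ after a bounded number of steps. For $0\le s\le\delta$, let $\Gamma^t(x,s)$ be the piecewise linear path that is at $x_i$ at time $s_i$. It is jointly continuous in $(x,s)$. Comparing with $x_{i+1}$ when $s_i\le s\le s_{i+1}$ gives
$$\|\Gamma^t(x,s)-x\|\le s,\qquad h(\Gamma^t(x,s))\le h(x)-\sigma s+LKt.$$

Finally, fix a small $\epsilon>0$, and put $\delta_j=2^{-j}\delta$ and $\Gamma_j=\Gamma^{\epsilon\delta_j}$. For $x\in B(\bar x,\delta)$ and $\delta_{j+1}\le s\le\delta_j$, define
$$\eta(x,s)=\Gamma_{j+1}\big(\Gamma_j(x,\theta s),(1-\theta)s\big),\qquad\theta=s/\delta_{j+1}-1,$$
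and let $\eta(x,0)=x$. The definitions agree at each $s=\delta_j$, and $\|\eta(x,s)-x\|\le s$, so $\eta$ is continuous. Since $\delta_j+\delta_{j+1}\le3s$, it has rate $\sigma-3LK\epsilon$. Let $\epsilon\downarrow0$. □

## 3. The Hermitian case.

We prove Theorem 1.4 by describing the sets (2.1) for $F_0$, $F_1$ and $F_2$ in terms of the same subsets of $C$. We may assume that $f$ is globally Lipschitz. Indeed, let $A$ be a small compact symmetric neighbourhood of the permutations of $\mu$, and replace $f(y)$ by $\min_{a\in A}(f(a)+L\|y-a\|)$ with $L$ large.

Take as centres the matrices with distinct eigenvalues. After a conjugation, the centre is $X=\operatorname{Diag}x$ with $x_1>\cdots>x_n$, and $x$ is near $\mu$. The set (2.1) for $F_\beta$ is then
$$S_\beta=\{Y\in\mathscr E_\beta\mid\|Y-X\|<\rho(\lambda(Y))\},\qquad\rho(y)=\min\Big\{Rt,\ \frac{f(x)-t-f(y)}{\sigma}\Big\}.$$

A permutation $w$ acts on vectors by $(wy)_{w(i)}=y_i$. Let $\ell(w)$ be its number of inversions. Call $k$ a *descent* of $w$ if $w(k)>w(k+1)$, and let $\omega_k$ be the transposition of $k$ and $k+1$. Define
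$$C^w=\{y\in C\mid y_k=y_{k+1}\text{ for some descent }k\text{ of }w\},$$
$$Q_w=\{y\in C\mid\|wy-x\|<\rho(y)\}.$$
By the rearrangement inequality, $Q_w\subset Q_{\rm id}\subset B(x,Rt)$. The graded groups that control all three spaces are
$$J_{\rm id}=\tilde H_*(Q_{\rm id}),\qquad J_w=H_*(Q_w,Q_w\cap C^w)\quad(w\ne{\rm id}).$$

We next recall the Schubert decomposition (see Duistermaat, Kolk and Varadarajan 1983). Consider complete flags $V=(V_1\subset\cdots\subset V_n)$, complex if $\beta=2$, real if $\beta=1$, and spanned by standard basis vectors if $\beta=0$. Let $V^w$ be the flag with $V_k^w=\operatorname{span}(e^{w(1)},\dots,e^{w(k)})$. For $\beta\ge1$, let $\Omega_w$ be its orbit under the invertible upper triangular matrices. For $\beta=0$, let $\Omega_w=\{V^w\}$. The sets $\Omega_w$ are the cells of a CW structure on the space of flags, and $\dim\Omega_w=\beta\ell(w)$.

With $P_{V_k}$ denoting orthogonal projection, the map
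$$\Lambda(V,y)=y_nI+\sum_{k<n}(y_k-y_{k+1})P_{V_k}\qquad(y\in C)$$
is proper and onto $\mathscr E_\beta$, and $\Lambda(V^w,y)=\operatorname{Diag}(wy)$. For fixed $y$, it is injective on each $\Omega_w$ with $y\notin C^w$, and these images partition $\lambda^{-1}(y)$. If $y\in C^w$, then $\Lambda(\Omega_w,y)=\Lambda(\Omega_v,y)$, where $v$ is the permutation with fewest inversions satisfying $vy=wy$; here $\ell(v)<\ell(w)$.

Triangulate $C$ compatibly with its faces. As $\tau$ ranges over the open simplices, the sets
$$[w,\tau]=\Lambda(\Omega_w\times\tau)\qquad(\tau\not\subset C^w)$$
form a CW structure on $\mathscr E_\beta$, for which $\Lambda$ is cellular. In the $j$th barycentric subdivision, let $Q_w^j$ be the union of the closed simplices contained in $Q_w$. Every compact subset of $Q_w$ lies in $Q_w^j$ for large $j$. Put
$$K^j=\bigcup_w\Lambda(\overline{\Omega_w}\times Q_w^j).$$

**LEMMA 3.1.** *The set $K^j$ is a finite subcomplex contained in $S_\beta$, and its cells are the $[w,\tau]$ with $\tau\subset Q_w^j$ and $\tau\not\subset C^w$. Moreover $H_*(S_\beta)=\varinjlim H_*(K^j)$, and every loop in $S_\beta$ is homotopic in $S_\beta$ to a loop in some $K^j$.*

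PROOF. The flow $V\mapsto e^{sX}V$ preserves each $\Omega_w$, and carries its points to $V^w$ as $s\to-\infty$. To see this, note that for upper triangular $b$, the matrix $e^{sX}be^{-sX}$ tends to the diagonal part of $b$. The projection $P$ onto $e^{sX}V_k$ satisfies
$$\frac{d}{ds}\operatorname{tr}XP=2\|(I-P)XP\|^2\ge0.$$
Hence the induced flow $\Phi_s(\Lambda(V,y))=\Lambda(e^{sX}V,y)$ preserves eigenvalues and does not increase the distance to $X$. It follows that
$$\|\Lambda(V,y)-X\|\le\|wy-x\|\qquad(V\in\overline{\Omega_w}).$$
Thus $K^j\subset S_\beta$, and $Q_w\subset Q_v$ whenever $\Omega_v\subset\overline{\Omega_w}$. The description of the cells follows.

Any compact subset of $S_\beta$ lies, for some $\epsilon>0$, in the compact forward-invariant set
$$Z=\{Y\mid\|Y-X\|\le\rho(\lambda(Y))-\epsilon\}.$$
Suppose $\Lambda(V,y)\in\bigcap_{s\ge0}\Phi_s(Z)$, with $V\in\Omega_w$. Flowing backwards gives $\|wy-x\|\le\rho(y)-\epsilon$. So this intersection lies in $K^j$ for all large $j$. By compactness, $\Phi_s(Z)$ lies in any given neighbourhood of such a $K^j$ once $s$ is large.

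The compact semialgebraic set $K^j$ is a neighbourhood retract. On a small enough neighbourhood, the straight-line homotopy to the retraction stays in $S_\beta$. Following the flow by this homotopy deforms $Z$ into $K^j$, and keeps $Z\cap K^i$ inside $K^i$ for each $i\le j$. Apply this to cycles, to chains bounding them, and to loops. □

**PROPOSITION 3.2.** (a) *For $\beta=0$ and $\beta=2$ there is an isomorphism, compatible with enlarging $R$,*
$$\tilde H_k(S_\beta)\cong\bigoplus_w(J_w)_{k-\beta\ell(w)}.$$
*The same holds for $\beta=1$ if every $w$ with $Q_w\neq\emptyset$ is a product of disjoint transpositions $\omega_k$.*

(b) *If every $J_w$ is eventually killed, then so is $\tilde H_*(S_\beta)$, for each $\beta=0,1,2$.*

PROOF. Let $\mathcal C_w$ be the simplicial chain complex of the pair $(Q_w^j,Q_w^j\cap C^w)$, augmented when $w={\rm id}$. By Lemma 3.1, the augmented cellular chain groups of $K^j$ are the direct sum of the $\mathcal C_w$, shifted in degree by $\beta\ell(w)$. All the maps below commute with subdivision and with enlarging $R$, so we may pass to the limit in $j$.

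Suppose $\beta\ge1$. When $\tau\subset C^w$, the map $\Lambda$ lowers the dimension of $\Omega_w\times\tau$, so that cell maps to the zero chain. Therefore
$$\partial[w,\tau]=\Lambda_\#(\partial\Omega_w\otimes\tau)\pm[w,\partial\tau],$$
where faces lying in $C^w$ are omitted. If $\beta=2$, all Schubert cells have even dimension, so $\partial\Omega_w=0$ and the complex splits. If $\beta=1$ and $w$ is a product of disjoint $\omega_k$, then $\overline{\Omega_w}$ is a torus with its product cell structure, and again $\partial\Omega_w=0$.

For general $w$ and $\beta=1$, filter the complex by $\ell(w)$. The successive quotients are sums of the shifted $\mathcal C_w$. In an exact sequence of three families of groups, if the outer two are eventually killed then two enlargements kill the middle one. Induction on the filtration proves (b) for $\beta=1$.

Suppose now $\beta=0$. Let $W_w$ be the group generated by the $\omega_k$ with $k$ a descent of $w$. It permutes the indices within certain blocks, on each of which $w$ is decreasing. So for $v\in W_w\setminus\{{\rm id}\}$ we have $\ell(wv)<\ell(w)$, and the rearrangement inequality gives $Q_w\subset Q_{wv}$. Hence
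$$\tau\mapsto\sum_{v\in W_w}\operatorname{sgn}(v)\,wv\tau$$
is a chain map from $Q_w^j$ to $K^j$. It vanishes on a simplex in the wall $y_k=y_{k+1}$ of a descent $k$, because the terms $v$ and $v\omega_k$ cancel. It sends any other $\tau$ to $[w,\tau]$ plus a combination of cells $[u,\tau]$ with $\ell(u)<\ell(w)$. By triangularity, these maps give an isomorphism from $\bigoplus_w\mathcal C_w$ onto the augmented chain complex of $K^j$. □

Homology does not control the fundamental group, which needs a separate argument.

**LEMMA 3.3.** *Suppose that, for every $w$, the group $J_w$ and the loops in $Q_w$ are eventually killed. Then loops in $S_\beta$ are eventually killed, for each $\beta=0,1,2$.*

PROOF. By Lemma 3.1 it suffices to treat edge loops in the complexes $K^j$. If $\beta=2$, the 1-skeleton lies in $\operatorname{Diag}Q_{\rm id}$, and the result follows.

If $\beta=1$, the only other edges are the circles $\Lambda(\overline{\Omega_{\omega_k}},y)$, where $y$ is a vertex in $Q_{\omega_k}$. Once $J_{\omega_k}$ is killed in degree zero, $y$ is joined in the enlarged $Q_{\omega_k}$ to the wall $y_k=y_{k+1}$. Along that path the circle shrinks to a point inside $S_1$. Deleting these circles leaves a loop in $\operatorname{Diag}Q_{\rm id}$.

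If $\beta=0$, we use induction on the largest value $p$ of $\ell(w)$ among the cells $[w,\tau]$ of the loop. A loop lying in a single $wQ_w$ is killed by hypothesis; this covers $p=0$. Otherwise, the cells with $\ell(w)=p$ occur in arcs, each contained in one $wQ_w$ and with both ends in $wC^w$.

Once $J_w$ is killed in degree one, the ends of such an arc are joined by a path in the enlarged $w(Q_w\cap C^w)$. After subdivision we may take this to be an edge path, and all its cells have $\ell<p$. Once loops in $Q_w$ are killed, the arc is homotopic to this path with its ends fixed. Replacing all the arcs simultaneously lowers $p$. The number of enlargements needed is bounded in terms of $n$ alone. □

PROOF OF THEOREM 1.4. Write $d_\beta=|dF_\beta|(\operatorname{Diag}\mu)$. For $\sigma>0$, let $(*)$ denote the hypothesis of Lemma 3.3. By that lemma, Proposition 3.2(b) and Theorem 2.4, condition $(*)$ implies $d_\beta\ge\sigma$ for all three values of $\beta$.

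Conversely, suppose $d_\beta>\sigma$ for some $\beta$. If $\eta$ is a deformation for $F_\beta$, then $\lambda(\eta(\operatorname{Diag}y,s))$ is a deformation of the same rate for $f|_C$, since $\lambda$ is nonexpansive. Lemma 2.2, with $D=C$, $p=w^{-1}x$ and $c=f(x)-t$, shows that loops in $Q_w$ are eventually killed. The same lemma, with $D=\mathscr E_\beta$, shows that $\tilde H_*(S_\beta)$ is eventually killed. When $\beta$ is $0$ or $2$, Proposition 3.2(a) then gives $(*)$. Hence $d_0=d_2\le d_1$.

Finally, suppose no three components of $\mu$ coincide. If $Q_w$ is nonempty then $\|wx-x\|<2Rt$. For fixed $R$, and $(x,t)$ near $(\mu,0)$, this forces $w\mu=\mu$, so $w$ is a product of disjoint $\omega_k$. Proposition 3.2(a) therefore applies also to $\beta=1$, and $d_1\le d_0$. □

## 4. The real symmetric case.

We use three immediate consequences of (1.2).

- Criticality is invariant under local bi-Lipschitz changes of variable.
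- The weak slope is unchanged by adjoining variables on which the function does not depend.
- The weak slope is unchanged by adding a locally Lipschitz function whose generalized gradient at the point is $\{0\}$, since its Lipschitz constant on small balls tends to zero.

Let $X=\operatorname{Diag}\mu$. Let $B\in\mathscr E_\beta$ commute with $X$, and let $A$ be skew-Hermitian with zero diagonal blocks (real if $\beta=1$, zero if $\beta=0$). The map $(A,B)\mapsto e^ABe^{-A}$ is a local diffeomorphism at $(0,X)$, and $F_\beta$ is independent of $A$. For diagonal $G$, the smooth function $\langle G,e^ABe^{-A}-B\rangle$ has zero derivative at $(0,X)$. So *$X$ is critical for $F_\beta-\langle G,\cdot\rangle$ exactly when it is critical for the restriction to the matrices commuting with $X$.*

In both examples this restriction will be positively homogeneous in suitable coordinates.

**LEMMA 4.1.** *Let $h\colon\mathbb R^m\to\mathbb R$ be Lipschitz and positively homogeneous, and let $N=\{h<0\}$. If $|dh|(0)>0$ then $N$ is contractible. The converse holds if $0\notin\partial h(z)$ for all $z\ne0$.*

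PROOF. Let $\eta$ be a deformation of positive rate. Then $\eta(\cdot,\delta)$ maps a small ball about $0$ into $N$, and $\eta$ keeps the points of $N$ in $N$. Any compact subset of $N$ can be scaled into that ball, and so contracts in $N$. As $N$ is open and nonempty, it is contractible.

For the converse, write $h^\circ$ for the Clarke directional derivative. A partition of unity on the sphere gives a continuous field $v(z)$ on $\mathbb R^m\setminus\{0\}$, constant on rays, with $\|v(z)\|\le1$ and $h^\circ(z;v(z))<0$. By upper semicontinuity and compactness, there is $\epsilon\in(0,1)$ such that
$$h^\circ(z';v(z))\le-\epsilon\quad\text{whenever }\|z'-z\|\le\epsilon\|z\|.$$
Outside the open cube $(-1,1)^m$, define $\phi(z)=z+\epsilon v(z)$. Then $h(\phi(z))\le h(z)-\epsilon^2$.

Every set $\{h<c\}$ is contractible: it is star-shaped if $c>0$, and radially homeomorphic to $N$ if $c\le0$. Triangulate the closed cube so that $h$ oscillates by less than $\alpha=\epsilon^2/(2m+2)$ on each simplex. Extend $\phi$ over the skeleta, filling each new $k$-simplex $\tau$ inside $\{h<\max_\tau h-\epsilon^2+k\alpha\}$. Inductively, $h\circ\phi<h-\epsilon^2+(k+1)\alpha$ on the $k$-skeleton, which permits the next step.

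We obtain a continuous $\phi$ on $\mathbb R^m$ with $h\circ\phi\le h-\epsilon^2/2$ and $\|\phi(z)-z\|\le M$ for some $M$. Then $\eta(z,s)=(s/M)\phi(Mz/s)$, with $\eta(z,0)=z$, is a deformation of rate $\epsilon^2/(2M)$. □

We can prescribe the homotopy type of $N$. Let $P$ be a nonempty compact semialgebraic proper subset of the unit sphere. It is the zero set of a nonnegative $C^2$ semialgebraic function (van den Dries and Miller 1996). Subtracting a small positive constant gives a function $\chi$ with regular value $0$ and with $\{\chi<0\}$ homotopy equivalent to $P$ (see Durfee 1983). The function

$$g(u)=\|u\|\,\chi(u/\|u\|),\qquad g(0)=0,\tag{4.2}$$

is Lipschitz, semialgebraic and positively homogeneous, and $\{g<0\}\simeq P$. Away from the origin it is $C^2$ and its gradient is nonzero: use Euler's identity where $g\neq0$, and regularity where $g=0$.

PROOF OF THEOREM 1.5. Let $M$ be the image of the closed unit disc under
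$$\zeta\mapsto(\zeta^3,(1-|\zeta|^2)\zeta)\in\mathbb C^2.$$
This map is injective on the open disc and wraps the boundary three times around a circle. So $M$ is connected, and its only nonzero reduced homology is $H_1(M)=\mathbb Z/3$. Place $M$ in the unit sphere of $\mathbb R^5$ by stereographic projection, and let $g$ be the corresponding function (4.2).

Write $\bar y$ for the nonincreasing rearrangement of $y$, and define
$$u(y)=(y_1+y_2+y_3-3\mu_1,\ y_4-\mu_4,\ \dots,\ y_7-\mu_7),$$
$$f(y)=g(u(\bar y))+2\bar y_2-\bar y_1-\bar y_3.$$
This function is symmetric, Lipschitz and semialgebraic. Restrict $F_\beta$ to the matrices near $\operatorname{Diag}\mu$ that commute with it, and discard the variables on which it does not depend. We are left with
$$h_\beta(u,Z)=g(u)+3\lambda_2(Z),$$
where $u\in\mathbb R^5$ and $Z$ is the traceless part of the leading $3\times3$ block.

The set $\{Z\mid\lambda_2(Z)<0\}$ retracts along straight lines onto the matrices $3vv^*-I$, where $v$ is a unit eigenvector for the simple eigenvalue $\lambda_1(Z)$. It therefore has the homotopy type of
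$$T_0=\text{three points},\qquad T_1=\mathbb RP^2,\qquad T_2=\mathbb CP^2,$$
for $\beta=0,1,2$ respectively.

Cover $\{h_\beta<0\}$ by its two open subsets where $g(u)<0$ and where $\lambda_2(Z)<0$. Shrinking the other variable to zero retracts these onto $\{g<0\}$ and $\{\lambda_2<0\}$, and their intersection is the product of those two sets. Hence $\{h_\beta<0\}$ is homotopy equivalent to the join $M*T_\beta$.

The Künneth formula for joins gives
$$H_2(M*T_0)=(\mathbb Z/3)^2,\qquad H_4(M*T_2)=\mathbb Z/3.$$
By Lemma 4.1, the origin is critical for $h_0$ and $h_2$.

On the other hand, the only nonzero reduced homology of $\mathbb RP^2$ is $\mathbb Z/2$, and
$$\mathbb Z/3\otimes\mathbb Z/2=\operatorname{Tor}(\mathbb Z/3,\mathbb Z/2)=0.$$
So $M*T_1$ is acyclic. As a join of connected complexes it is simply connected, and hence contractible.

It remains to check that $0\notin\partial h_1(u,Z)$ when $(u,Z)\ne0$. If $u\ne0$, this follows from $\nabla g(u)\ne0$. Suppose $Z\ne0$. By the Cox–Overton example in Lewis (1996), $\partial\lambda_2(Z)$ is the convex hull of the matrices $vv^T$, for unit eigenvectors $v$ belonging to $\lambda_2(Z)$. Since $Z$ is not scalar, every matrix in this set is singular and has trace one, so its traceless part is nonzero. By the chain rule (Clarke 1983), the $Z$-component of each element of $\partial h_1(u,Z)$ is three times such a traceless part. Lemma 4.1 now gives $|dh_1|(0)>0$. □

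No deformation of positive rate for this $F_1$ can keep diagonal matrices diagonal, since it would then serve for $f$. In particular, none commutes with conjugation by the diagonal sign matrices.

## 5. The case of a linear perturbation.

The proof of Theorem 1.4 controlled loops by applying $\lambda$ to a deformation. This step is unavailable after a general linear perturbation. The next example exploits the gap, using a fundamental group that homology cannot detect.

PROOF OF THEOREM 1.6. (a) The symmetric function $y\mapsto\langle\gamma,\bar y\rangle$ equals $\langle\gamma,y\rangle$ near $\mu$. By (1.1), the function $\langle\gamma,\lambda(\cdot)\rangle-\langle\operatorname{Diag}\gamma,\cdot\rangle$ has generalized gradient $\{0\}$ at $\operatorname{Diag}\mu$. Now apply Theorem 1.4 to $f(y)-\langle\gamma,\bar y\rangle$.

(b) Let $P$ be the 2-complex of the presentation $\langle a,b\mid a^5=b^3=(ab)^2\rangle$. It is acyclic but not simply connected (Hatcher 2002, Example 2.38). By general position it embeds in $\mathbb R^5$ as a polyhedron, and hence in the unit sphere of $\mathbb R^6$. Choose $\chi$ for $P$ as in §4.

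Let $B$ be a small open spherical cap centred at a zero of $\chi$. Its boundary meets $\{\chi=0\}$ transversally, and $B$ cuts a half-ball from $\{\chi<0\}$. Thus $\{\chi<0\}\cap\partial B$ is contractible, and $\{\chi<0\}\setminus B\simeq P$. Write points of $\mathbb R^6$ as $(u,r)\in\mathbb R^5\times\mathbb R$. After a Möbius transformation we may assume that $B$ is the hemisphere $r<0$.

Form $g$ by (4.2), and scale it to be 1-Lipschitz. By transversality, $\nabla_ug(u,0)\ne0$ for $u\ne0$. The set
$$Q=\{(u,r)\mid r\ge0,\ g(u,r)<0\}$$
is a 6-manifold homotopy equivalent to $P$, and its boundary $\partial Q=Q\cap\{r=0\}$ is contractible. Hence $H_*(Q,\partial Q)=0$, while $\pi_1(Q)$ is nontrivial.

Define
$$u(y)=(y_1+y_2-2\mu_1,\ y_3-\mu_3,\ \dots,\ y_6-\mu_6),\qquad r(y)=(y_1-y_2)/2,$$
$$f(y)=g(u(\bar y),r(\bar y))-r(\bar y).$$
On the matrices commuting with $\operatorname{Diag}\mu$, write the traceless part of the leading block as
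$$\begin{pmatrix}z_1&z_2-iz_3\\ z_2+iz_3&-z_1\end{pmatrix}.$$
Its eigenvalues are $\pm\|z\|$, so $F_2-\langle\operatorname{Diag}\gamma,\cdot\rangle$ reduces to
$$h(u,z)=g(u,\|z\|)-\|z\|-z_1\qquad\text{on }\mathbb R^5\times\mathbb R^3.$$
Likewise $f-\langle\gamma,\cdot\rangle$ reduces to the restriction $h_0$ of $h$ to $z_2=z_3=0$.

The part of $\{h_0<0\}$ with $z_1\le0$ is a copy of $Q$, and it meets the part with $z_1\ge0$ along $\partial Q$. A contractible open subset of $\mathbb R^5$ is an absolute retract, so the second part retracts onto $\partial Q$. Thus $Q$ is a retract of $\{h_0<0\}$, which is therefore not contractible. By Lemma 4.1, $|dh_0|(0)=0$.

Now let $N=\{h<0\}$ and $p=\|z\|+z_1\ge0$. The subset of $N$ where $p=0$ is the same copy of $Q$. The region $p>0$ has global coordinates $(u,\zeta,p)\in\mathbb R^5\times\mathbb R^2\times(0,\infty)$, in which
$$z=\Big(\frac{p-\|\zeta\|^2}{2},\ \sqrt p\,\zeta\Big),\qquad h=g\Big(u,\frac{p+\|\zeta\|^2}{2}\Big)-p.$$
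Here $h$ decreases in $p$ at rate at least $\frac12$. Any compact subset of $N\setminus Q$ can be pushed to a common large value of $p$ and then contracted. So $N\setminus Q$ is contractible.

The set $Q$ lies in a linear subspace of codimension two, so every loop in $N$ can be moved off it. Hence $N$ is simply connected. Duality for a closed subset of an oriented manifold (Dold 1972, Chapter VIII), followed by Lefschetz duality on $Q$, gives
$$H_k(N,N\setminus Q)\cong H_c^{8-k}(Q)\cong H_{k-2}(Q,\partial Q)=0.$$
So $N$ is acyclic, and therefore contractible.

Finally, we check that $0\notin\partial h(u,z)$ away from the origin. If $z=0$ and $u\ne0$, every generalized gradient has $u$-component $\nabla_ug(u,0)\ne0$. If $z\ne0$, then $h$ is continuously differentiable, with
$$\nabla_zh=(g_r-1)\frac z{\|z\|}-e^1.$$
Since $|g_r|\le1$, this can vanish only if $g_r=0$, and then $\nabla_uh=\nabla_ug\ne0$. Lemma 4.1 gives $|dh|(0)>0$. □
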